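# Exact Inverse Reinforcement Learning with Evaluation under State Coverage: A Nearly Linear Number of Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Inverse Reinforcement Learning with Evaluation (IRLE), an agent seeks reward weights whose optimal policy is an evaluator's favourite, and it may only ask for comparisons of deterministic policies. The original correctness theorem for linear evaluators does not bound the number of comparisons. We consider a linear evaluator and a known discounted process with $n$ states and $A$ actions, in which every state has initial probability at least $p>0$. A randomised algorithm then finds all exactly optimal policies, and hence the maximal solution set, with $nA\log^{O(1)}\frac{nA}{(1-\gamma)p}$ comparisons in expectation. The bound is independent of the number of features, the numerical precision and the gaps between policies. Computation is not counted. We also prove that $\Omega(nA)$ comparisons can be necessary with three features. With $O(n)$ features, $\Omega(n^2A)$ can be necessary if compared policies must differ in one state, and $2^{\Omega(n)}$ if there is a single initial state.**

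## I. Introduction

Choosing between two behaviours is often easier than writing down a reward function. Freire da Silva, Reali Costa and Lima [1] built the IRLE problem on this observation. Their Incremental Feasibility algorithm turns comparisons into linear constraints on the reward weights. Their main theorem says that, for a linear evaluator, the resulting set $W$ lies inside the set $W^*$ of all correct weights.

That theorem leaves open how many questions the evaluator must answer. Later methods for optimisation by comparisons apply to the problem, but with unrestricted features their bounds are at least quadratic in the number of states.

We determine the worst-case number of comparisons up to logarithmic factors, provided that the model is known and every policy spends some time in every state. The answer is the number of state-action pairs, which is about the cost of checking one given policy. The horizon and the least state occupancy enter only through logarithms. The coverage condition is not assumed in the theorem of [1], although the experiments there satisfy it. We show that without it no polynomial bound in the numbers of states, actions and features exists.

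Section II fixes the model and Section III reviews earlier work. Section IV gives the algorithm and the main theorem, Section V gives lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Reinforcement Learning

### A. Features and evaluations

Consider a Markov Decision Process (MDP) [2] with $n$ states, $A\ge2$ actions, transition probabilities $T$, discount $\gamma\in(0,1)$ and initial distribution $D$. A *pair* is a state-action pair, and there are $m=nA$ of them. Let $\Pi$ be the set of stationary deterministic policies. For a pair $i=(s,a)$, the *switch* $\pi[i]$ takes $a$ at $s$ and follows $\pi$ elsewhere.

Features $\phi(s,a)\in[0,1]^k$ and weights $\mathbf w$ define the reward $\langle\mathbf w,\phi(s,a)\rangle$. The feature expectations and the normalised occupancies of a policy are

$$\mu(\pi)=\mathrm E\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s).$$

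The occupancies sum to one.

*Definition 1 (Coverage):* The MDP is $\kappa$-covered if $1/(1-\gamma)\le\kappa$ and $d^\pi(s)\ge1/\kappa$ for all $\pi\in\Pi$ and all states $s$.

If $D(s)\ge p$ for all $s$, one may take $\kappa=1/((1-\gamma)p)$. We put $\ell=\log_2(2m\kappa)$, and $\tilde O(\cdot)$ hides a fixed power of $\ell$.

### B. Advantages and slacks

Let $\mathbf w^*$ be the evaluator's weights. Write $J(\pi)=(1-\gamma)\langle\mathbf w^*,\mu(\pi)\rangle$ and $\operatorname{gap}(\pi)=\max_\Pi J-J(\pi)$. With the usual value functions, the *advantage* is $g^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. The performance difference identity [3] reads

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\,g^\pi(s,\pi'(s)).\tag{1}$$

The *slack* of a pair is $\sigma(s,a)=V^*(s)-Q^*(s,a)\ge0$. Let $\sigma(\pi)=\max_s\sigma(s,\pi(s))$. In a $\kappa$-covered MDP, (1) gives

$$\sigma(\pi)/\kappa\le\operatorname{gap}(\pi)\le\sigma(\pi).\tag{2}$$

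Under the reward $-\sigma$, policy $\pi$ has value function $V^\pi-V^*$ and the same advantages as before. Hence $g^\pi(i)$ is a known linear function of the slacks of $i$ and of the pairs used by $\pi$. The absolute values of its coefficients sum to at most $2/(1-\gamma)\le2\kappa$.

A *box* is a set of policies $B=\prod_sB_s$, where each $B_s$ is a nonempty set of actions. Its pairs are the $(s,a)$ with $a\in B_s$. Put $B^\theta=\{\pi\in B:\sigma(\pi)\le\theta\}$, and call $B$ *$(\theta,t)$-rich* if $|B^\theta|\ge2^{-t}|B|$. Let $\beta_s(B,\theta)$ be the fraction of actions in $B_s$ whose slack exceeds $\theta$. Since $|B^\theta|/|B|=\prod_s(1-\beta_s)$, a rich box satisfies

$$\sum_s\beta_s(B,\theta)\le t\ln2.\tag{3}$$

## III. Learning from Comparisons

The closest general result is due to Cohen-Addad *et al.* [4], who build on Kane *et al.* [5]. They maximise an unknown linear function over a finite set $\mathcal P$ with $O(c\log c\log|\mathcal P|)$ comparisons, where $c$ is the conic dimension of $\mathcal P$. In a covered MDP with one feature per pair, $c\ge m-n$ and $|\mathcal P|=A^n$, so this bound is at least of order $n^2A$. Zilberstein *et al.* [6] adapt the method to approximate preference elicitation.

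Other results use stronger questions. Shao *et al.* [7] find a nearly optimal policy with $O(k\log(k/\varepsilon))$ comparisons that involve mixtures of policies. With arbitrary linear questions, the point location algorithm of Hopkins *et al.* [8] gives an exact answer using about $k\log|\Pi|$ of them, up to logarithms. For $k=m$ this is again of order $n^2A$.

Comparing $\pi$ with a switch reveals the sign of an advantage. This is the information used by sign-based policy improvement and by sink-finding algorithms such as the one analysed in [9]. Theorem 2 shows that every method of this kind needs $\Omega(n^2A)$ comparisons in the worst case.

Our proof borrows several ideas. Discarding actions of large slack underlies Ye's analysis of policy iteration [10] and the exact-to-approximate reductions of Graur *et al.* [11], both of which have numerical rewards. We also use the sieve of [4], [5], hypothesis halving [12], and isolation by subsampling [13]. Our contribution is a way of paying, at each scale of slack, only for the actions that are significant at that scale. Neither the scales nor those actions are known in advance.

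## IV. Exact IRL with Evaluation

### A. Formal definition

*Definition 2 (Linear IRLE, after [1]):* The agent knows $T,\gamma,D$ and $\phi$. The unknown vector $\mathbf w^*$ lies in the simplex $\{\mathbf w\in[0,1]^k:\|\mathbf w\|_1=1\}$. A comparison of $\pi,\pi'\in\Pi$ returns the sign of $J(\pi)-J(\pi')$. Let $\pi_{\mathbf w}$ be the optimal policy for $\mathbf w$, with ties broken by a fixed order of the actions. The *maximal solution* $W^*$ consists of all $\mathbf w$ in the simplex with $\operatorname{gap}(\pi_{\mathbf w})=0$.

The data may be arbitrary real numbers. Arithmetic is exact, and only comparisons are counted.

### B. Slack Peeling Algorithm

The algorithm in Table I uses a precision $\eta=2^{-O(\ell^2)}$ and two routines, all constructed in Appendix I. Each routine costs $\tilde O(At)$ comparisons.

- $Rank(B,t,\pi)$ lists pairs of $B$ that appear to have large slack, worst first. We write $B_j$ for $B$ with the first $j$ listed pairs removed.
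- $Improve(B,t,\pi)$ returns a policy of $B$ no worse than $\pi$. With high probability it halves the gap if $B$ is $(\theta,t)$-rich and $\operatorname{gap}(\pi)>\theta/\eta$.

TABLE I. SLACK PEELING ALGORITHM.

```
Peel(B, t)
  If t = 1/2, form A policies whose actions at each state s
     run cyclically through B_s, and return the best of them
  π ← Peel(B, t/2)
  Repeat ⌈log₂(2κ²/η)⌉ times:  π ← Improve(B, t, π)
  Call Rank(B, t, π)
  B' ← the first B_j with |B_j| ≤ 2^(−t/2)|B|, or B if there is none
  Return the better of π and Peel(B', t/2)

Main
  t ← the least power of two with t ≥ n log₂ A
  Do   π ← Peel(Π, t), and compare π with its m − n switches
  Until no switch is strictly better
  A*(s) ← the actions a for which π[(s,a)] ties with π
  W ← the weights in the simplex consistent with the last m − n answers
  Return (A*, W)
```

A removal can be mistaken, because comparisons do not reveal the ratio between two slacks. The recursion tolerates this: with high probability, either $\pi$ already meets the goal of the current call or the removal is correct.

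*Theorem 1:* For linear IRLE in a $\kappa$-covered MDP, the Slack Peeling algorithm makes at most

$$C\,nA\,\log_2^{C}(2nA\kappa)$$

comparisons in expectation, where $C$ is an absolute constant. Its output is always correct. The evaluator's optimal policies are exactly $\prod_sA^*(s)$, and

$$\mathbf w^*\in W\subseteq W^*=\{\mathbf w\text{ in the simplex}:\ \pi_{\mathbf w}(s)\in A^*(s)\text{ for all }s\}.$$

## V. Lower Bounds

The next theorem, proved in Appendix II, shows that the factor $nA$ is necessary. It also shows that one must compare policies that differ in several states, and that coverage cannot simply be dropped.

*Theorem 2:* Let $\gamma=1/2$. Suppose that an algorithm makes at most $q$ comparisons and, for every linear evaluator, returns an element of $W^*$ with probability at least $1/2$.

(a) For all $n$ and $A$, there is an MDP with uniform $D$ and $k=3$ on which $q\ge n(A-1)/2-1$.

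(b) For all large $n$ and all $A$, there is an MDP with uniform $D$ and $k\le3n$ on which $q=\Omega(n^2A)$, if compared policies must differ in a single state.

(c) For every $N\ge1$, there is an MDP with $n=2N+2$, $A=2$, $k=N+1$ and one initial state on which $q\ge2^{N-2}-1/2$.

In (a) and (b) one can take $\kappa=2n$. Thus, for $\gamma=1/2$, uniform $D$ and any $k\ge3$, the worst-case number of comparisons is $nA$ up to a power of $\log(nA)$.

## VI. Conclusion

With a known covered model and a linear evaluator, an exactly optimal policy can be elicited with polylogarithmically many comparisons per state-action pair. This is optimal up to those logarithms. The result concerns the evaluator's effort only: the algorithm may need exponential computation, and we have not optimised the exponent $C$. We leave open whether polynomial running time is possible and whether the dependence on $\log\kappa$ can be removed.

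## Appendix I: Proof of Theorem 1

"With high probability" (w.h.p.) means with failure probability at most $2^{-c\ell}$, for a sufficiently large constant $c$. Every routine is stopped at its stated budget and then returns a legal default. Its cost bound therefore holds even when its hypotheses fail.

We use three standard facts.

- **(F1)** A halfspace whose boundary passes through the centroid of a convex body contains at least $1/e$ of its volume [14].
- **(F2)** Suppose a linear form ranges over an interval of length $w$ on a convex body in $\mathbb R^d$. The part of the body where the form lies in a given interval of length $\tau$ has at most a fraction $d\tau/w$ of the volume. Indeed, the body contains two cones over its largest section, with total height equal to its width.
- **(F3)** A family $Z$ of more than $2^{0.82L}$ subsets of $\{1,\dots,L\}$ shatters some set $S$ with $|S|\ge L/4$. That is, every subset of $S$ equals $X\cap S$ for some $X\in Z$. This follows from Sauer's lemma [15].

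In Lemmas 1–3 we fix a policy $\pi_0$ and write $g=g^{\pi_0}$. We assume $|g_i|\le1$ on the pairs considered, none of which is used by $\pi_0$. For a set $X$ of pairs at distinct states, let $\pi_X$ make all the switches in $X$. By (1),

$$J(\pi_X)-J(\pi_0)=\langle y_X,g\rangle.$$

Here $y_X$ is a known vector that vanishes outside $X$, is at least $1/\kappa$ on $X$, and satisfies $\|y_X\|_1\le1$.

Given $L$, a *relation* for a pair $i$ over a list $i_1,\dots,i_r$ is a linear form $h\mapsto h_i-\sum_l\lambda_lh_{i_l}$ with $\|\lambda\|_1\le2^L$.

### A. Obtaining equations from comparisons

*Lemma 1:* For $0<\varepsilon<1/2$ there is $L=\Theta(\log(\kappa/\varepsilon))$ with the following property. Given pairs $i_1,\dots,i_L$ at distinct states, $O(L^2)$ comparisons produce an index $j$ and a relation $\psi$ for $i_j$ over $i_1,\dots,i_{j-1}$ such that $|\psi(g)|\le\varepsilon$.

*Proof:* Put $\xi=3\cdot2^{-L/6}$ and $\zeta=20L\xi$, and choose $L$ so that $\sqrt{2L}(\kappa\zeta)^{1/4}\le\varepsilon$. Work in the $L$ given coordinates, starting with $K=[-1,1]^L$.

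Let $c$ be the centroid of $K$. Suppose some difference $a=y_X-y_{X'}$ has $|\langle a,c\rangle|\le\xi$, and that $\langle a,\cdot\rangle$ has range of length at least $\zeta$ on $K$. Compare $\pi_X$ and $\pi_{X'}$. If $\langle a,g\rangle\ge0$, intersect $K$ with $\{\langle a,\cdot\rangle\ge-\xi\}$, and otherwise with $\{\langle a,\cdot\rangle\le\xi\}$. Repeat while such a difference exists.

By (F1) and (F2), each step removes at least $1/e-1/10>1/4$ of the volume. The body always contains $g$ and $[-\xi/2,\xi/2]^L$, so there are $O(L^2)$ steps. At the end, since $0,g\in K$, every difference with $|\langle a,c\rangle|\le\xi$ satisfies $|\langle a,g\rangle|\le\zeta$.

The numbers $\langle y_X,c\rangle$ lie in $[-1,1]$. Some interval of length $\xi$ therefore contains them for at least $2^L\xi/3=2^{5L/6}$ sets $X$. By (F3), these sets shatter some $S$ with $|S|\ge L/4$. Choose among them $X_0$ disjoint from $S$ and, for each $l\in S$, a set $X_l$ with $X_l\cap S=\{l\}$.

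Let $F$ have rows $y_{X_l}-y_{X_0}$. Then $\|Fg\|_\infty\le\zeta$, and the columns in $S$ form a diagonal matrix with diagonal entries at least $1/\kappa$. By the Cauchy–Binet formula, $G=I+F^\top F/\zeta^2$ satisfies

$$\det G\ge(\kappa\zeta)^{-L/2},\qquad g^\top Gg\le2L.$$

Write $G=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular and with positive diagonal. Some $\Gamma_{jj}$ is at least $(\kappa\zeta)^{-1/4}\ge1$. Let $\psi$ be row $j$ divided by $\Gamma_{jj}$. Then $|\psi(g)|\le\sqrt{2L}(\kappa\zeta)^{1/4}\le\varepsilon$. Finally, $|\Gamma_{jl}|\le\sqrt{G_{ll}}$, so $\|\lambda\|_1\le L\sqrt{1+L/\zeta^2}\le2^L$. ■

### B. From a finite class to a subspace

*Lemma 2:* Let $0<\varepsilon<1/2$ with $\log(1/\varepsilon)=O(\ell)$. There is $\eta\le1/4$, with $\log(1/\eta)=O(\ell^2)$, for which the following holds. Let $I$ be a set of pairs at distinct states. Let $H\subseteq[-1,1]^I$ be a known finite set containing some $h^*$ with $\|h^*-g|_I\|_\infty\le\eta$. Then $\tilde O(1+\log|H|)$ comparisons produce a subspace $U$ of dimension $\tilde O(1+\log|H|)$ within sup-distance $2\varepsilon$ of $g|_I$.

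*Proof:* Put $b=\lfloor\log_2n\rfloor+1$ and $\tau_j=\varepsilon(8\kappa)^{-j}$. Take $L=O(\ell^2)$ from Lemma 1 at accuracy $\tau_b/2$. Choose an even $R=O(L^2)$ with $2^{R/2}>(2^{L+1}L/\tau_b+1)^L$. Set

$$\eta=2^{-L-2}\tau_b,\qquad\alpha=1/(128b^2R).$$

Start with $U=\{0\}$ and repeat the following round until $H$ is empty.

Call a pair *predictable* from a list if some relation for it has absolute value at most $\tau_b$ on all but at most $\alpha|H|$ members of $H$. Starting from the empty list, append unpredictable pairs until the list has length $L$ or none remains.

*Case 1: the list has length $L$.* Apply Lemma 1 and delete every $h$ with $|\psi(h)|>\tau_b$. This deletes more than $\alpha|H|$ members. It does not delete $h^*$, because $|\psi(h^*)|\le\tau_b/2+(1+2^L)\eta\le\tau_b$.

Otherwise every pair is predictable. Collect the coefficients in a matrix $P$ and define the residual $z(h)=h-Ph_{\rm list}$. Each row of $P$ has $1$-norm at most $2^L$. For each $i$, at most $\alpha|H|$ members have $|z_i(h)|>\tau_b$.

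*Case 2: at least half of $H$ has $\|z(h)\|_\infty\le\varepsilon$.* Add the column space of $P$ to $U$ and delete these members.

*Case 3: more than half has $\|z(h)\|_\infty>\varepsilon$.* For such an $h$, let $N_j(h)$ count the coordinates with $|z_i(h)|>\tau_j$. Since $1\le N_0\le\dots\le N_b<2^b$, some $j<b$ has $N_{j+1}\le2N_j$. At least $|H|/(2b^2)$ members share such a $j$ and a power of two $q$ with $q\le N_j<2q$.

Put each coordinate in a set $Y$ independently with probability $1/(8q)$. For each of these members, consider the event that $Y$ contains exactly one coordinate $i(h)$ with $|z_i(h)|>\tau_{j+1}$, and that this coordinate has $|z_i(h)|>\tau_j$. Its probability is at least

$$\frac{N_j}{8q}\Big(1-\frac{N_{j+1}}{8q}\Big)\ge\frac1{16}.$$

We can therefore fix $Y$ and a set $H'$ of at least $|H|/(64b^2)=2R\alpha|H|$ members for which the event holds and $z_{i(h)}(h)$ has a common sign.

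Each coordinate equals $i(h)$ for at most $\alpha|H|$ members. Greedy grouping thus gives $R$ disjoint subsets of $Y$, each containing $i(h)$ for at least $\alpha|H|$ members of $H'$. There are at least $2^{R/2}$ unions $X$ of exactly $R/2$ groups, and each has $\|P^\top y_X\|_1\le2^L$. By the choice of $R$, two distinct unions satisfy

$$\|P^\top(y_X-y_{X'})\|_1\le\tau_b.$$

If $h\in H'$ and $i(h)\in X\setminus X'$, then

$$\big|\langle y_X-y_{X'},h\rangle-(y_X)_{i(h)}\,z_{i(h)}(h)\big|\le\tau_b+2\tau_{j+1}\le3\tau_{j+1}.$$

The subtracted term has magnitude greater than $\tau_j/\kappa=8\tau_{j+1}$. So $\langle y_X-y_{X'},h\rangle$ has the common sign and magnitude greater than $2\eta$. If $i(h)\in X'\setminus X$, the same holds with the opposite sign. Each of the two set differences contains a whole group.

Compare $\pi_X$ with $\pi_{X'}$. Delete every $h$ whose predicted difference has magnitude greater than $2\eta$ and disagrees with the answer. This deletes at least $\alpha|H|$ members and does not delete $h^*$.

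Hence $h^*$ leaves only in Case 2, which proves the distance claim. Case 2 occurs at most $1+\log_2|H|$ times and adds fewer than $L$ dimensions each time. The other cases occur $O((1+\log|H|)/\alpha)$ times and cost $O(L^2)$ comparisons each. ■

### C. From a subspace to a policy

*Lemma 3:* Let $0<\varepsilon<1/2$ with $\log(1/\varepsilon)=O(\ell)$. There is $\delta=2^{-O(\ell)}$ for which the following holds. Let $B\ni\pi_0$ be a box, and let $E$ be its pairs not used by $\pi_0$. Suppose $g\in[-1,1]^E$ is within Euclidean distance $\delta$ of a known subspace $U$ of dimension $d$. Then $\tilde O(d+1)$ comparisons give, w.h.p., a policy $\pi\in B$ with $J(\pi)\ge\max_BJ-\varepsilon$.

*Proof:* Put $\varepsilon'=(\varepsilon/(m\kappa))^{C_0}$ for a large absolute constant $C_0$. Take $L=O(\ell)$ from Lemma 1 at accuracy $\varepsilon'$, and let $\delta=2^{-L-2}\varepsilon'$.

*Step 1: reducing the uncertainty.* Start from the symmetric convex body

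$$K=\{u+v:\ u\in U,\ v\perp U,\ \|u\|_2\le\sqrt m,\ \|v\|_2\le\delta\},$$

which contains $g$. Now call a pair predictable from a list if some relation for it has absolute value at most $2m\varepsilon'$ throughout $K$. Build a list by appending unpredictable pairs, each at a new state.

If the list reaches length $L$, apply Lemma 1, intersect $K$ with $\{|\psi|\le\varepsilon'\}$, and start a new list. This keeps $g$. By symmetry the range of $\psi$ on $K$ was longer than $4m\varepsilon'$, so by (F2) the volume is at least halved. Points with $\|u\|_2,\|v\|_2\le\delta$ are never removed, since $(1+2^L)2\delta\le\varepsilon'$. There are therefore at most $d\log_2(\sqrt m/\delta)$ such rounds.

The final list occupies a set $S_0$ of fewer than $L$ states. Its coordinates predict $g$ to within $2m\varepsilon'$ at every pair of $E$ outside $S_0$.

*Step 2: a small candidate set.* Regard $g$, extended by zero on the pairs of $\pi_0$, as the reward of the MDP restricted to $B$. By (1), its normalised evaluation is $J-J(\pi_0)$. Let $V_B,Q_B$ be its optimal value functions, so that $|V_B|\le\kappa$.

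Enumerate guesses for the following:

- the listed coordinates of $g$, to accuracy $2^{-L}\varepsilon'$;
- the values $V_B$ on $S_0$, to accuracy $\varepsilon'$;
- the optimal actions on $S_0$.

For each guess, solve the MDP that uses the predicted rewards outside $S_0$ and stops on $S_0$ with the guessed values. Complete its optimal policy with the guessed actions. This gives a set $\mathcal C\subseteq B$ with $\log|\mathcal C|=O(\ell^2)$, and uses no comparisons.

With exact data, the stopped MDP has optimal action values $Q_B$ outside $S_0$. For the correct guess, the rewards are off by at most $3m\varepsilon'$, so the action values are off by at most $4m\kappa\varepsilon'$. Every action of that candidate has $V_B-Q_B\le8m\kappa\varepsilon'\le\varepsilon/2$. By (1), the candidate is within $\varepsilon/2$ of $\max_BJ$.

*Step 3: sieving.* We use the sieve of [4], [5], keeping track of errors. For $\pi=\pi_X$, let $u_\pi$ be the orthogonal projection of $y_X$ on $U$. Then

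$$\|u_\pi\|_2\le1,\qquad|J(\pi)-J(\pi_0)-\langle g,u_\pi\rangle|\le\delta.$$

Choose $M=O((d+1)\log(m/\delta))$ with $2^M>(4Mm/\delta+1)^d$.

Say that a sample *covers* $\pi$ if it contains $\pi_1,\dots,\pi_j$, with $j\le M$ and $J(\pi_1)\ge\dots\ge J(\pi_j)$, such that

$$\Big\|u_{\pi_1}-u_\pi-\sum_{l<j}c_l(u_{\pi_l}-u_{\pi_{l+1}})\Big\|_2\le\delta/\sqrt m$$

for some $c_l\in\{0,1,2\}$. This can be checked once the sample is sorted. It implies $J(\pi)\le J(\pi_1)+7M\delta$, and $7M\delta\le\varepsilon/2$ when $C_0$ is large.

Among any $M+1$ policies, with repetitions allowed, one is covered by the others. To see this, sort them and let $e_1,\dots,e_M$ be the consecutive differences of their projections. Two of the $2^M$ subset sums fall in the same cube of side $\delta/m$ in $U$. Subtracting them gives

$$\Big\|e_j+\sum_{l<j}a_le_l\Big\|_2\le\delta/\sqrt m$$

for some $j$ and some $a_l\in\{-1,0,1\}$. Taking $c_l=1-a_l$ covers $\pi_{j+1}$.

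It follows that among $2M$ policies at most $M$ are not covered by the rest. By exchangeability, $2M-1$ independent uniform samples cover at least half of the remaining candidates in expectation. Repeatedly sample, sort and discard the covered candidates. W.h.p. none remains after $O(\log|\mathcal C|+\ell)$ rounds. The best sampled policy is then within $\varepsilon/2$ of every candidate. ■

*Lemma 4:* There is $\eta\le1/4$, with $\log(1/\eta)=O(\ell^2)$, for which the following holds. Given a box $B$ and $t\ge1$, suppose that for some unknown $\Delta>0$ all slacks in $B$ are at most $\Delta$ and $\sum_s\beta_s(B,\eta\Delta)\le t$. Then $\tilde O(At)$ comparisons give, w.h.p., a policy $\pi\in B$ with $J(\pi)\ge\max_BJ-\Delta/(4\kappa^3)$.

*Proof:* Scaling the reward changes no answer, so assume $\Delta=1/(2\kappa)$. All advantages within $B$ then lie in $[-1,1]$. Take $\delta$ from Lemma 3 at accuracy $1/(8\kappa^4)$, and $\eta$ from Lemma 2 at accuracy $\delta/(2\sqrt m)$.

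Draw $\pi_0$ and $O(A\ell)$ further policies $\rho$ independently and uniformly from $B$. W.h.p. every pair of $B$ is used by some $\rho$. By Chernoff's bound, w.h.p. each drawn policy also uses at most $t'=O(t+\ell)$ pairs of slack above $\eta\Delta$.

For each $\rho$, let $I$ be its pairs not used by $\pi_0$. Consider all vectors indexed by the pairs of $\pi_0$ and $\rho$ that have at most $2t'$ nonzero entries, each a multiple of $\eta\Delta$ in $[0,\Delta]$. One of them is within $\eta\Delta$ of the true slack vector. Map them to advantages on $I$ as in Section II-B. The image $H$ satisfies the hypothesis of Lemma 2, and $\log|H|=\tilde O(t)$. So $\tilde O(t)$ comparisons give a subspace of dimension $\tilde O(t)$ within sup-distance $\delta/\sqrt m$ of $g|_I$.

Assign each pair of $B$ not used by $\pi_0$ to one $\rho$ that uses it. Project each subspace on its assigned coordinates and take the direct sum. The sum has dimension $\tilde O(At)$ and is within Euclidean distance $\delta$ of $g$. Now apply Lemma 3. ■

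This is the $\eta$ of Table I.

### D. The two routines

In the next two lemmas, $t\ge1$, the box $B$ is $(\theta,t)$-rich, $\pi\in B$, and $G=\operatorname{gap}(\pi)>\theta/\eta$. Neither $\theta$ nor $G$ is known. Call a pair *huge* if its slack exceeds $\kappa^2G$. By (2), $\sigma(\pi)\le\kappa G$.

*Lemma 5 (Rank):* With $\tilde O(At)$ comparisons one obtains a list $i_1,\dots,i_r$ of pairs of $B$ not used by $\pi$, where $r=\tilde O(At)$. Every huge pair of $B$ is listed, and it precedes every listed pair of slack at most $\kappa G$.

*Proof:* For each action $a$, build a balanced binary tree whose leaves are the pairs $(s,a)$ of $B$ not used by $\pi$. The policy of a node is $\pi$ with all switches below that node made. Put the roots in a priority queue. Repeatedly extract the node with the worst policy. If it is a leaf, list it, and otherwise insert its children. Stop when the queue is empty or the number of extractions exceeds $At(\lceil\log_2n\rceil+1)$.

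Suppose a huge pair is never listed. By (2), the queue then always contains a node of gap above $\kappa G$. So every extracted node has such a gap, and has a leaf below it of slack above $\kappa G\ge\theta$. By (3) there are at most $At$ such leaves, and hence at most $At(\lceil\log_2n\rceil+1)$ such nodes. This contradicts the stopping rule.

Finally, sort the listed pairs by $J(\pi[i])$, worst first. A huge pair has $\operatorname{gap}(\pi[i])>\kappa G$, while a pair of slack at most $\kappa G$ has $\operatorname{gap}(\pi[i])\le\kappa G$. ■

*Lemma 6 (Improve):* With $\tilde O(At)$ comparisons one obtains a policy of $B$, no worse than $\pi$, whose gap is at most $G/2$ w.h.p.

*Proof:* Call $Rank$, and let $\bar j\le r$ be the largest index with $|B_{\bar j}|\ge2^{-t}|B|$. We claim that $B_{\bar j}$ has no huge pair. This is clear if $\bar j=r$. Otherwise $B_{\bar j+1}$ is too small to contain $B^\theta$. One of the first $\bar j+1$ pairs then has slack at most $\theta$, and all huge pairs precede it.

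For $j\le\bar j$, at most $t$ states lose more than half of their actions in $B_j$. At every other state, $\beta_s$ at most doubles. By (3), $\sum_s\beta_s(B_j,\theta)\le3t$.

To *test* $j$, run Lemma 4 on $(B_j,3t)$, and let $\pi_j$ be the better of its output and $\pi$. Accept $j$ if none of $\pi_j[i_1],\dots,\pi_j[i_j]$ is strictly better than $\pi_j$. The index $0$ is always accepted. Binary search uses $O(\ell)$ tests to find an accepted $j$ such that either $j=\bar j$ or $j+1$ was rejected.

If $j+1$ was rejected, one of the first $j+1$ pairs is used by a policy of gap below $G$. That pair has slack at most $\kappa G$, so all huge pairs precede it. In both cases, therefore, $B_j$ has no huge pair.

Lemma 4 applies to $B_j$ with $\Delta=\kappa^2G$, because $\theta\le\eta\Delta$. Hence no switch of $\pi_j$ within $B_j$ gains more than $G/(4\kappa)$. Since $j$ was accepted, the same holds within $B$. By (1) and coverage, all advantages of $\pi_j$ in $B$ are at most $G/4$. Applying (1) again gives $\max_BJ-J(\pi_j)\le G/4$. As $B^\theta$ is nonempty,

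$$\operatorname{gap}(\pi_j)\le\theta+G/4\le G/2.\qquad■$$

### E. The recursion

*Proof of Theorem 1:* One run of $Peel(\Pi,t)$ calls Lemma 4 at most $O(m\ell^3)$ times. With probability at least $1/2$, every call whose hypotheses hold succeeds. On this event we prove by induction on $t$ that, for each call to $Peel$ and each $\theta\ge0$,

$$B\text{ is }(\theta,t)\text{-rich}\ \Longrightarrow\ \operatorname{gap}(Peel(B,t))\le\theta/\eta.\tag{4}$$

Let $t=1/2$. Each action of $B_s$ occurs in at most $2A/|B_s|$ of the $A$ cyclic policies. By (3), at most $A\ln2<A$ of these policies use a pair of slack above $\theta$. The best of them therefore has gap at most $\theta$.

Let $t\ge1$, and let $G$ be the gap of $\pi$ after the calls to $Improve$. If $G\le\theta/\eta$, we are done. Otherwise every one of those calls halved the gap. Let $\theta_1$ be the least threshold for which $B$ is $(\theta_1,t/2)$-rich. By induction, the first recursive call returned a gap of at most $\theta_1/\eta$. Thus $0<G\le\theta_1/(2\kappa^2)$, and every pair of slack at least $\theta_1$ is huge.

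By the minimality of $\theta_1$, removing all huge pairs leaves fewer than $2^{-t/2}|B|$ policies. So the prefix that defines $B'$ exists and ends no later than the last huge pair. By Lemma 5, all its pairs have slack above $\kappa G\ge\theta$. Consequently $B'\supseteq B^\theta$, and

$$|B^\theta|\ge2^{-t}|B|\ge2^{-t/2}|B'|.$$

The box $B'$ is $(\theta,t/2)$-rich, so the second recursive call gives (4).

The box $\Pi$ is $(0,t)$-rich when $t\ge n\log_2A$. Each run therefore finds a policy of gap zero with probability at least $1/2$. Its cost $q(t)$ satisfies $q(1/2)\le A$ and

$$q(t)\le2q(t/2)+\tilde O(At).$$

A run thus costs $\tilde O(m)$ comparisons, including the final $m-n$, and the expected number of runs is at most two.

By (1) and coverage, the final comparisons reveal the sign of every $g^\pi(s,a)$. The algorithm stops exactly when all of them are nonpositive. In that case $V^\pi=V^*$, and $A^*(s)$ is the set of actions of zero slack. By (2), the optimal policies are exactly $\prod_sA^*(s)$, which gives the formula for $W^*$.

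Every $\mathbf w\in W$ gives the same advantage signs at $\pi$, and so has the same sets of optimal actions. Hence $W\subseteq W^*$. Clearly $\mathbf w^*\in W$. ■

## Appendix II: Proof of Theorem 2

An element of $W^*$ determines an optimal policy, so it suffices to consider the task of finding such a policy. By averaging, we may fix a deterministic algorithm and draw the reward uniformly from a finite family.

A finite family of rewards in an affine space of dimension $k-1$ lies in a simplex with $k$ vertices. After a common increasing affine rescaling, these vertices are features with values in $[0,1]$. We may therefore specify the rewards, or their negatives (costs), directly.

*Proof of (a):* The separation of scales follows the three-dimensional example in [5]. Make every state absorbing and give it one action of reward zero. Number the remaining $M=n(A-1)$ pairs. For a hidden $j\in\{1,\dots,M\}$, give pair $i$ the reward

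$$(4M^2)^i\,\big(1-2(i-j)^2\big).$$

These rewards are affine in $(j,j^2)$, so $k=3$ suffices. The unique optimal policy uses pair $j$ and no other numbered pair.

In a comparison, the largest $i$ used by exactly one of the two policies outweighs all smaller indices together. The answer depends only on whether $i=j$. So $q$ comparisons succeed with probability at most $(q+1)/M$. ■

*Proof of (b):* We embed a hidden-permutation problem of the kind studied in [16]. Take $N=n-1$ ordinary states and an absorbing state $\bot$ of cost zero. Action $a\in\{1,\dots,A\}$ moves to a uniform ordinary state with probability $a/A$, and otherwise to $\bot$.

The hidden data are a uniform ranking $\rho$ of the ordinary states and independent uniform target actions $a_s$. Put $K=2A^2$, $M=A^2K^A$ and $\varepsilon=1/(4ANM)$. The costs are

$$c(s,a)=\varepsilon^{\rho(s)}K^a(a-a_s)^2.$$

They span at most $3N$ dimensions, and the optimal policies are those that take every target.

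Consider a comparison of actions $a>a'$ at an ordinary state $s$, and let $\pi$ be the compared policy that uses $a$. By (1), the cost difference has the sign of

$$c(s,a)-c(s,a')+\frac{a-a'}{2A}\bar V,$$

where $\bar V$ is the mean cost-to-go of $\pi$ over the ordinary states. Let $r$ be the least rank at which $\pi$ misses its target, with $r=\infty$ if there is none. Then $\varepsilon^r/N\le\bar V\le2M\varepsilon^r$.

- If $r<\rho(s)$, the last term dominates and the sign is positive.
- If $r=\rho(s)$, then $c(s,a)>c(s,a')$ and the sign is positive.
- If $r>\rho(s)$, the expression is at most $-\varepsilon^{\rho(s)}+M\varepsilon^{\rho(s)+1}<0$.

Call the last case a *hit* of rank $\rho(s)$. A query $(\pi,s)$ reveals only whether it is a hit. Comparisons at $\bot$ reveal nothing. Append the $N$ formal queries $(\hat\pi,s)$, where $\hat\pi$ is the output. Success then implies a hit of rank $N$.

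A *record* is a hit whose rank exceeds all earlier hit ranks. Fix the times and the ranks $0=r_0<r_1<\dots<r_h$ of the records, up to the first with $r_h\ge N/2$. Given these numbers, the query that makes record $l$ is determined by the states and targets of the first $r_{l-1}$ ranks. It is obtained by simulating the algorithm and reporting only hits within those ranks.

Conditionally on these states and targets, that query is a hit of rank $r_l$ with probability at most $(2/N)A^{-(r_l-r_{l-1})}$. This event depends only on the first $r_l$ ranks, so the bounds multiply. Insert the factor $(3/2)^{r_h-N/2}\ge1$ and sum over times and ranks. The success probability is at most

$$\Big(\frac23\Big)^{N/2}\sum_h\binom{q+N}{h}\Big(\frac2N\sum_{j\ge1}\Big(\frac3{2A}\Big)^j\Big)^h\le\Big(\frac23\Big)^{N/2}e^{12(q+N)/(NA)}.$$

For this to reach $1/2$, we need $q=\Omega(N^2A)$. ■

*Proof of (c):* The states are $u_1,\dots,u_{N+1}$, $v_1,\dots,v_N$ and an absorbing state $\bot$ of cost zero. The initial state is $u_1$. Put

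$$p_j=20^{-j},\qquad\delta=p_N/2,\qquad e_N=\delta/16,\qquad e_{j-1}=e_j^2/64.$$

For a hidden $b\in\{0,1\}^N$, use Table II, in which all remaining probability goes to $\bot$. The costs are affine in $b$, so $k=N+1$ suffices.

TABLE II. ENVIRONMENT WITH ONE INITIAL STATE ($1\le j\le N$).

| State | Action | Cost | Next state |
|---|---|---|---|
| $u_j$ | 1 | $e_j+1-b_j$ | $u_{j+1}$ |
| $u_j$ | 0 | $0$ | $v_j$ with probability $e_j/4$ |
| $v_j$ | 0 | $e_j+b_j$ | $u_j$ or $u_{j+1}$, each with probability $1/2$ |
| $v_j$ | 1 | $0$ | $\bot$ |
| $u_{N+1}$ | any | $-\delta$ | each $u_j$ and each $v_j$ with probability $p_j$ |

We ignore the irrelevant actions at $u_{N+1}$ and $\bot$, and write $V$ for the cost-to-go. Level $j$ is *fast* if $u_j$ takes action 1, *slow* if $u_j$ and $v_j$ both take action 0, and *blocked* otherwise. At fast and slow levels, respectively,

$$V(u_j)=e_j+1-b_j+\frac{V(u_{j+1})}2,\qquad V(u_j)=\frac{e_j}8\cdot\frac{e_j+b_j+V(u_{j+1})/4}{1-e_j/32}.\tag{5}$$

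Let $\pi_b$ take action $b_j$ at both $u_j$ and $v_j$. All its costs are at most $e_N$, so $V(u_{N+1})\le-\delta+e_N\le-8e_N$. By (5), $V(u_{j+1})\le-8e_j$ implies $V(u_j)\le-e_j^2/8=-8e_{j-1}$. Hence $\pi_b$ has negative total cost.

Every other policy has $0\le V\le4$ on its reachable states. The upper bound holds because costs are at most 2. If the policy has a blocked level, it never reaches $u_{N+1}$ and pays no negative cost. Otherwise it takes an action of cost at least 1 at some $u_j$ or $v_j$. Each visit to $u_{N+1}$ is then offset by the next step, whose expected discounted cost is at least $p_N/2=\delta$. So $\pi_b$ is the unique optimum.

We claim that the order of two policies other than $\pi_b$ does not depend on $b$. There are three cases.

1. Their level types agree up to and including a blocked level. By (5), they tie.
2. Their types first differ at level $j$, and no earlier level is blocked. By (5), $V(u_1)$ is the same increasing function of $V(u_j)$ for both policies. The value $V(u_j)$ is zero at a blocked level, equals $e_jV(v_j)/8\in(0,e_j/2]$ at a slow level, and is at least $e_j$ at a fast level. The types therefore decide the order.
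3. All types agree and none is blocked. The policies differ only at states $v_j$ of fast levels, and these states are entered only from $u_{N+1}$. By (1), their cost difference is a positive multiple of $\sum\pm p_jx_j$ over these levels. The signs depend only on the actions, and
$$x_j=e_j+b_j+\tfrac14\big(V(u_j)+V(u_{j+1})\big)\in[1/4,4],$$
because $V(u_j)\ge1-b_j$. Since $p_j/4>4\sum_{l>j}p_l$, the first differing action decides the order.

A comparison thus has a fixed answer unless it involves $\pi_b$. So $q$ comparisons succeed with probability at most $(2q+1)/2^N$. ■

## References

[1] V. Freire da Silva, A. H. Reali Costa, and P. Lima, "Inverse reinforcement learning with evaluation," in *Proc. ICRA*, 2006.

[2] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[3] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

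[4] V. Cohen-Addad *et al.*, "Combinatorial optimization using comparison oracles," arXiv:2511.15142, 2025.

[5] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *Proc. FOCS*, 2017.

[6] I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, and T. Sandholm, "Preference elicitation for policy optimization and application to aligning heart transplantation with human values," arXiv:2608.28620, 2026.

[7] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, and M. R. Walter, "Eliciting user preferences for personalized multi-objective decision making through comparative feedback," in *Proc. NeurIPS*, 2023.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning partitions almost optimally," in *Proc. FOCS*, 2020.

[9] U. Zwick, "Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs," arXiv:2607.06334, 2026.

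[10] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Math. Oper. Res.*, vol. 36, 2011.

[11] A. Graur, A. Sidford, and T.-W. Tu, "Randomization for faster exact optimization of discounted Markov decision processes," arXiv:2606.05110, 2026.

[12] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[13] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[14] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[15] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[16] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, and K. Mehlhorn, "The query complexity of finding a hidden permutation," in *Space-Efficient Data Structures, Streams, and Algorithms*. Springer, 2013.
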